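# Learned Operator Correction without Recursive Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational reconstruction when a linear forward operator and its adjoint are replaced by two learned maps. The convergence theorem of Lunz, Hauptmann, Tarvainen, Schönlieb and Arridge requires both maps to be accurate along the trajectory that they themselves generate. We show that accuracy on two fixed sets, containing the reconstruction and its residual, is enough. The sets are arbitrary, and nothing is assumed about the maps elsewhere. A randomised primal-dual scheme that evaluates the maps only on these sets converges globally and linearly to a neighbourhood of the exact reconstruction. We determine the smallest radius that any method can guarantee, including its constant, and the scheme comes arbitrarily close to it. We also prove that its number of network evaluations is of optimal order among all randomised methods.

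## 1. Introduction

Iterative reconstruction in an inverse problem applies the forward operator and its adjoint many times. When these applications are expensive, it is attractive to use a simplified model and let a neural network compensate for its error. A network, however, can be trusted only on inputs that resemble its training data, and the iterates of a reconstruction method need not do so.

Let $X$ and $Y$ be real Hilbert spaces, let $A:X\to Y$ be bounded and linear, and let $y\in Y$ be a measurement. We seek the reconstruction

$$
\hat x=\operatorname*{arg\,min}_{x\in X}\mathcal L(x),\qquad \mathcal L(x)=\tfrac12\|Ax-y\|^2+J(x), \tag{1.1}
$$

where the regularisation term $J=\lambda R$ is $\mu$-strongly convex. We write $\hat p=A\hat x-y$ for its residual.

Lunz et al. [15] replace $A$ and $A^*$ by separately trained nonlinear maps $A_\Theta:X\to Y$ and $A_\Phi^*:Y\to X$. Their main theorem [15, Section 4.2] assumes that

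$$
\|A_\Theta(x)-Ax\|\le\varepsilon,\qquad \|(A_\Phi^*-A^*)(A_\Theta(x)-y)\|\le\eta \tag{1.2}
$$

at every point $x$ visited by the corrected gradient flow. It concludes that the flow eventually reaches a neighbourhood of $\hat x$. Tracing the constants in the proof gives the radius $8\max\{\|A\|\varepsilon,\eta\}/\mu$.

The points in (1.2) depend on the networks. For this reason [15] uses recursive training, in which the accurate operator is repeatedly applied along the current trajectories. Appendix B of that paper shows that accuracy on a fixed manifold keeps the exact and corrected minimisers close, provided both lie on it. It gives no way to compute a reconstruction under that hypothesis.

We ask whether accuracy on fixed sets suffices, and at what cost. Suppose that $A_\Theta$ has error at most $\varepsilon$ on a known set $\mathcal D\ni\hat x$, and that $A_\Phi^*$ has error at most $\eta$ on a known set $\mathcal E\ni\hat p$. Fix $\kappa\ge\max\{1,\|A\|^2/\mu\}$ and put

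$$
r(\varepsilon,\eta)=\frac{\eta+\sqrt{\eta^2+\mu\varepsilon^2}}{2\mu}\ \le\ \frac{\varepsilon}{2\sqrt\mu}+\frac\eta\mu. \tag{1.3}
$$

We give a scheme whose root mean square error converges linearly to a level arbitrarily close to $r(\varepsilon,\eta)$ or below (Theorem 3.4). For a fixed excess over this radius, it uses $O(\kappa)$ network evaluations for each halving of the error. No constant depends on the dimension or on the geometry of the sets. The regulariser may be nonsmooth and the networks may be discontinuous.

Both quantities are optimal. No method can guarantee a radius below $r(\varepsilon,\eta)$ (Proposition 4.1), and every method needs order $\kappa$ evaluations per halving in the worst case (Theorem 4.2). In comparison, order $\sqrt\kappa$ suffices when exact operators may be applied anywhere [4].

The closest work on this question is by Hauptmann, Korolev and Thorpe [12]. They avoid recursive training by keeping gradient descent near a compact smooth manifold of positive reach in finite dimensions, which they estimate from samples. They obtain convergence to a neighbourhood of a local minimiser, and their global statement assumes geodesic convexity. Analyses of inexact gradient and primal-dual methods [5, 18, 20] require accuracy at the iterates, as in (1.2). Learned surrogates within Landweber iteration are studied in [8], and linear extension from training pairs in [2]. The two terms on the right of (1.3) are familiar separately, from the effect of data noise on Tikhonov regularisation [7] and from mismatched linear adjoints [14].

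In optimisation, the closest work is the Frank–Wolfe method with nearest extreme points of Garber and Wolf [9]. Applied to (1.1) with smooth $J$, it needs $A$ only at extreme points, but it needs $A^*$ at the residual of every iterate. Our scheme is an Arrow–Hurwicz iteration [1] with two further ingredients, each known in another context. The first is to replace an iterate of a bilinear problem by a random point with the same mean [10, 13]. On its own this gives sublinear rates, and the usual variance reduction [16] needs exact products at reference points. The second is the proximal hull [19, Example 1.44], also called the quadratic envelope [3]. We show that a small multiple of the proximal hull of the training sets absorbs the sampling variance, while preserving both convexity and the solution.

Section 2 compares the two accuracy hypotheses. Section 3 introduces the scheme and proves convergence, and Section 4 proves the lower bounds. Section 5 discusses training data and computation. Appendix A treats a learned normal operator, as used in [12].

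### Glossary

| Symbol | Description | Definition |
|---|---|---|
| $A_\Theta,\ A_\Phi^*$ | Learned forward map and adjoint | Arbitrary maps $X\to Y$ and $Y\to X$ |
| $\hat x,\ \hat p$ | Exact reconstruction and residual | (1.1), $\hat p=A\hat x-y$ |
| $\mathcal D,\ \mathcal E$ | Sets on which the maps are accurate | Assumption 2.3 |
| $\kappa$ | Condition number | $\kappa\ge\max\{1,\lVert A\rVert^2/\mu\}$ |
| $r(\varepsilon,\eta)$ | Optimal radius | Largest root of $\mu r^2=\eta r+\varepsilon^2/4$ |
| $V_S$ | Variance functional of a set $S$ | (3.1) |

## 2. Where a correction has to be accurate

We keep the convexity assumption of [15] throughout.

**Assumption 2.1 (Strong convexity).** The functional $J:X\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, and $J-\frac\mu2\|\cdot\|^2$ is convex for some $\mu>0$.

This allows convex constraints such as positivity. The minimiser $\hat x$ exists, is unique, and is characterised by

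$$
-A^*\hat p\in\partial J(\hat x). \tag{2.1}
$$

### 2.1. Accuracy along the trajectory

We first show how the radius (1.3) arises under the original hypothesis. The forward error is paired with the data term, which removes the factor $\|A\|$ from the estimate.

**Proposition 2.2 (Radius of the corrected flow).** *Let $x(t)$ be locally absolutely continuous and satisfy (1.2) and*

$$
-\dot x\in A_\Phi^*(A_\Theta(x)-y)+\partial J(x)
$$

*for almost every $t\ge0$. Then $\|x(t)-\hat x\|^2\le r(\varepsilon,\eta)^2+e^{-\mu t}\|x(0)-\hat x\|^2$.*

*Proof.* By increasing $\varepsilon$ and passing to the limit, we may assume $r=r(\varepsilon,\eta)>0$. Put $z=x-\hat x$. Using (2.1) and the strong monotonicity of $\partial J$,

$$
\tfrac12\tfrac{d}{dt}\|z\|^2\le-\|Az\|^2+\varepsilon\|Az\|-\mu\|z\|^2+\eta\|z\|
\le\frac{\varepsilon^2}4+\frac{\eta r}2-\Big(\mu-\frac\eta{2r}\Big)\|z\|^2.
$$

The right side equals $-(\mu-\frac\eta{2r})(\|z\|^2-r^2)$. Since $\mu r\ge\eta$, the coefficient is at least $\mu/2$, and Grönwall's inequality gives the claim. ∎

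### 2.2. Accuracy on fixed sets

From now on we replace (1.2) by a hypothesis that does not refer to any trajectory.

**Assumption 2.3 (Accuracy on the training sets).** There are known nonempty sets $\mathcal D\subset X$ and $\mathcal E\subset Y$ such that

$$
\|A_\Theta(x)-Ax\|\le\varepsilon\quad(x\in\mathcal D),\qquad
\|A_\Phi^*(p)-A^*p\|\le\eta\quad(p\in\mathcal E).
$$

One may think of $\mathcal D$ as the reconstructions of realistic measurements and of $\mathcal E$ as their residuals.

#### 2.2.1. A toy case: a lattice

Under this assumption gradient descent has to be modified, even when $\varepsilon=\eta=0$. Take

$$
X=Y=\mathbb R^2,\quad A=\operatorname{diag}(1,3),\quad y=(2,0),\quad J=\tfrac12\|\cdot\|^2,\quad \mathcal D=\mathcal E=\mathbb Z^2.
$$

Then $\hat x=(1,0)\in\mathcal D$ and $\hat p=(-1,0)\in\mathcal E$. Let $A_\Theta=A$, and let $A_\Phi^*$ equal $A^*$ on $\mathbb Z^2$ and zero elsewhere. From any point $(t,0)$ with $0<t<1$, the corrected flow is $\dot x=-x$ and converges to the origin.

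Projecting the iterates onto $\mathcal D$ does not help. The gradient of $\mathcal L$ has Lipschitz constant $10$ and equals $(-2,0)$ at the origin. Hence the origin is a fixed point of projected gradient descent for every step size in the usual range $(0,2/10)$.

## 3. Forward-adjoint correction with rounding

We let the iterates move in the closed convex hulls of the two sets, and round them at random before each network evaluation. Since $A$ is linear, a rounding with the correct mean introduces no bias. The difficulty is to control its variance.

### 3.1. Obtaining the scheme

Let $S$ be a nonempty subset of a Hilbert space. The closed convex hull of $\{(s,t):s\in S,\ t\ge\|s\|^2\}$ is contained in the epigraph of $\|\cdot\|^2$. It is therefore the epigraph of a proper, convex, lower semicontinuous function $Q_S\ge\|\cdot\|^2$. Define

$$
V_S(u)=Q_S(u)-\|u\|^2. \tag{3.1}
$$

This is a proximal hull of the indicator function of $S$. For $\zeta\ge0$, a *$\zeta$-rounding of $u$ to $S$* is a random variable $\xi$ with finitely many values, all in $S$, such that

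$$
\|\mathbb E\xi-u\|\le\zeta,\qquad \mathbb E\|\xi-\mathbb E\xi\|^2\le V_S(u)+\zeta. \tag{3.2}
$$

**Lemma 3.1 (Rounding).** *We have $V_S\ge0$, and $V_S=0$ on $S$. If $V_S(u)<\infty$, then a $\zeta$-rounding of $u$ exists for every $\zeta>0$. If $S$ is finite, or closed and convex, it also exists for $\zeta=0$.*

*Proof.* The first two claims follow from $Q_S\ge\|\cdot\|^2$ and from $Q_S(s)\le\|s\|^2$ on $S$.

The point $(u,Q_S(u))$ is a limit of finite convex combinations $\sum_i\alpha_i(s_i,t_i)$ with $s_i\in S$ and $t_i\ge\|s_i\|^2$. Let $\xi=s_i$ with probability $\alpha_i$. Its mean tends to $u$. Its variance is at most $\sum_i\alpha_it_i-\|\mathbb E\xi\|^2$, which tends to $V_S(u)$.

If $S$ is finite, the convex hull is already closed and no limit is needed. If $S$ is closed and convex, then $V_S(u)<\infty$ forces $u\in S$, and we take $\xi=u$. ∎

The tolerance $\zeta$ serves only to cover sets for which an optimal rounding does not exist. We fix one rounding law for each point, and choose

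$$
0<\beta\le\tfrac14,\qquad \sigma=\frac{\beta}{2\kappa},\qquad \tau=\beta\sigma. \tag{3.3}
$$

**Algorithm 1.** Start from $x_0\in\mathcal D$ and $p_0\in Y$. For $k=0,1,\dots$, using fresh randomness for each draw:

1. Draw a $\zeta$-rounding $\xi_k$ of $x_k$ to $\mathcal D$, and set
$$
p_{k+1}=\operatorname*{arg\,min}_{p}\ \frac12\big\|p-(A_\Theta(\xi_k)-y)\big\|^2+\frac\beta2V_{\mathcal E}(p)+\frac1{2\sigma}\|p-p_k\|^2.
$$
2. Draw a $\zeta$-rounding $\pi_k$ of $p_{k+1}$ to $\mathcal E$, and set
$$
x_{k+1}=\operatorname*{arg\,min}_{x}\ J(x)+\langle A_\Phi^*(\pi_k),x\rangle+\frac{\beta\mu}2V_{\mathcal D}(x)+\frac\mu{2\tau}\|x-x_k\|^2.
$$

Each iteration evaluates each network once, at a point where it is accurate. Each iterate takes finitely many values, so no questions of measurability or integrability arise. For $\mathcal D=X$ and $\mathcal E=Y$, the scheme is the corrected gradient descent of [15] with an averaged residual and an implicit step in $J$.

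### 3.2. Convergence analysis

The functional $V_S$ is in general not convex. Its concave part is only $-\|\cdot\|^2$, however, whatever the set $S$. The next lemma shows that both steps are therefore strongly convex problems, and that they control the variance of the next rounding.

**Lemma 3.2 (Penalised proximal step).** *Let $\varphi$ be proper, lower semicontinuous and $m$-strongly convex. Let $s\in\partial\varphi(u)$ and $V_S(u)<\infty$. For any vectors $g,w$ and any $t>0$, the functional*

$$
h=\varphi+\langle g,\cdot\rangle+\frac{\beta m}2V_S+\frac m{2t}\|\cdot-w\|^2
$$

*has a unique minimiser $w^+$, and*

$$
\begin{aligned}
&\Big(1-\frac\beta2\Big)\|w^+-u\|^2+\frac\beta2\big(V_S(w^+)-V_S(u)\big)\\
&\qquad+\frac{\|w^+-u\|^2-\|w-u\|^2+\|w^+-w\|^2}{2t}\ \le\ -\frac1m\langle g+s,w^+-u\rangle.
\end{aligned}
$$

*Proof.* By (3.1), $h$ is lower semicontinuous and strongly convex with constant $m(1-\beta+1/t)$. It is finite at $u$. So it has a unique minimiser, and

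$$
h(u)\ge h(w^+)+\frac m2\Big(1-\beta+\frac1t\Big)\|w^+-u\|^2.
$$

Insert $\varphi(w^+)\ge\varphi(u)+\langle s,w^+-u\rangle+\frac m2\|w^+-u\|^2$ and divide by $m$. ∎

We next compare the iterates with a general reference pair. This also covers sets that do not contain the solution exactly.

**Proposition 3.3 (Convergence towards a reference pair).** *Let Assumptions 2.1 and 2.3 hold. Let $x^\circ\in X$, $p^\circ\in Y$ and $s^\circ\in\partial J(x^\circ)$, and put*

$$
\begin{aligned}
\varepsilon'&=\varepsilon+\|Ax^\circ-y-p^\circ\|+\|A\|\zeta,\\
\eta'&=\eta+\|A^*p^\circ+s^\circ\|+\|A\|\zeta,\\
V^\circ&=V_{\mathcal D}(x^\circ)+\zeta+\big(V_{\mathcal E}(p^\circ)+\zeta\big)/\mu.
\end{aligned}
$$

*If $V^\circ<\infty$, then Algorithm 1 is well defined, and for every $N\ge0$,*

$$
\mathbb E\|x_N-x^\circ\|^2\le\frac{r(\varepsilon',\eta')^2}{(1-2\beta)^2}+2\beta V^\circ
+\Big(1+\frac{\beta^2}{4\kappa}\Big)^{-N}\Big(\|x_0-x^\circ\|^2+\frac\beta\mu\|p_0-p^\circ\|^2\Big).
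$$

*Proof.* By Lemma 3.2 with $u=p^\circ$ and $u=x^\circ$, the minimisers exist, and $V_{\mathcal E}(p_{k+1})$ and $V_{\mathcal D}(x_{k+1})$ are finite. The roundings exist by Lemma 3.1.

Put $e_k=x_k-x^\circ$ and $q_k=p_k-p^\circ$, and define $a_k,b_k,w_k\ge0$ by

$$
a_k^2=\mu\,\mathbb E\|e_k\|^2,\qquad b_k^2=\mathbb E\|q_k\|^2,\qquad w_k=\mu\,\mathbb EV_{\mathcal D}(x_k).
$$

Let $u_k$ be $\xi_k$ minus its conditional mean given all earlier draws, and define $v_k$ from $\pi_k$ in the same way. Assumption 2.3 and (3.2) give

$$
\begin{aligned}
A_\Theta(\xi_k)-y-p^\circ&=Ae_k+Au_k+f_k,&\|f_k\|&\le\varepsilon',\\
A_\Phi^*(\pi_k)+s^\circ&=A^*(q_{k+1}+v_k)+g_k,&\|g_k\|&\le\eta'.
\end{aligned}
$$

*The step in $Y$.* Apply Lemma 3.2 with $\varphi=\frac12\|\cdot\|^2$, $u=s=p^\circ$ and $g=y-A_\Theta(\xi_k)$. The right side is $\langle Ae_k+Au_k+f_k,q_{k+1}\rangle$. Since $\sigma\|A\|^2\le\beta\mu/2$,

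$$
\langle Au_k,q_{k+1}\rangle\le\langle Au_k,q_k\rangle+\frac{\|p_{k+1}-p_k\|^2}{2\sigma}+\frac{\beta\mu}4\|u_k\|^2.
$$

The first term has mean zero, because $q_k$ is determined before $\xi_k$ is drawn. Taking expectations and using (3.2),

$$
\begin{aligned}
&\Big(1-\frac\beta2\Big)b_{k+1}^2+\frac\beta2\big(\mathbb EV_{\mathcal E}(p_{k+1})-V_{\mathcal E}(p^\circ)\big)+\frac{b_{k+1}^2-b_k^2}{2\sigma}\\
&\qquad\le\mathbb E\langle Ae_k,q_{k+1}\rangle+\varepsilon'b_{k+1}+\frac\beta4(w_k+\mu\zeta).
\end{aligned}\tag{3.4}
$$

*The step in $X$.* Apply Lemma 3.2 with $\varphi=J$, $u=x^\circ$, $s=s^\circ$ and $g=A_\Phi^*(\pi_k)$, and multiply by $\mu$. Since $\tau\|A\|^2/\mu\le\beta$,

$$
-\langle A^*(q_{k+1}+v_k),e_{k+1}\rangle
\le-\langle q_{k+1}+v_k,Ae_k\rangle+\frac{\mu\|x_{k+1}-x_k\|^2}{2\tau}+\frac\beta2\|q_{k+1}+v_k\|^2.
$$

Both $e_k$ and $q_{k+1}$ are determined before $\pi_k$ is drawn, so the terms linear in $v_k$ have mean zero. With $\bar\eta=\eta'/\sqrt\mu$ we obtain

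$$
\begin{aligned}
&\Big(1-\frac\beta2\Big)a_{k+1}^2+\frac\beta2\big(w_{k+1}-\mu V_{\mathcal D}(x^\circ)\big)+\frac{a_{k+1}^2-a_k^2}{2\tau}\\
&\qquad\le-\mathbb E\langle Ae_k,q_{k+1}\rangle+\bar\eta a_{k+1}+\frac\beta2\big(b_{k+1}^2+\mathbb EV_{\mathcal E}(p_{k+1})+\zeta\big).
\end{aligned}\tag{3.5}
$$

*Combining the steps.* In the sum of (3.4) and (3.5), the coupling terms cancel, and so do the terms $\mathbb EV_{\mathcal E}(p_{k+1})$. Set

$$
H_k=a_k^2+\beta b_k^2+\frac{\beta\tau}2w_k,
$$

and write $a,b,w$ for $a_{k+1},b_{k+1},w_{k+1}$. Since $\tau=\beta\sigma$, the sum gives

$$
\frac{H_{k+1}-H_k}{2\tau}+\Big(1-\frac\beta2\Big)a^2+(1-\beta)b^2+\frac\beta4w
\le\bar\eta a+\varepsilon'b+\frac{\beta\mu}2V^\circ. \tag{3.6}
$$

Let $\theta=1-2\beta$ and $\rho=\sqrt\mu\,r(\varepsilon',\eta')/\theta$, so that

$$
\theta\rho^2=\bar\eta\rho+\frac{\varepsilon'^2}{4\theta}.
$$

We may assume $\rho>0$, by increasing $\varepsilon'$ and passing to the limit. Put $c=\theta-\bar\eta/(2\rho)$. Since $\theta\rho\ge\bar\eta$, we have $\frac14\le\frac\theta2\le c\le1$. Young's inequality yields

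$$
\bar\eta a+\varepsilon'b\le\frac{\bar\eta}{2\rho}a^2+\frac{\bar\eta\rho}2+\theta b^2+\frac{\varepsilon'^2}{4\theta}
=(\theta-c)a^2+\theta b^2+c\rho^2.
$$

Insert this into (3.6) and move the terms in $a^2$ and $b^2$ to the left. Apart from the difference quotient, the left side is then at least $ca^2+\beta b^2+\frac\beta4w$. This is at least $cH_{k+1}$, because $c\le1$ and $\tau\le\frac12$. Therefore

$$
(1+2\tau c)(H_{k+1}-K)\le H_k-K,\qquad K=\rho^2+\frac{\beta\mu V^\circ}{2c}. \tag{3.7}
$$

It follows that $a_N^2\le H_N\le K+(1+2\tau c)^{-N}H_0$. We have $K\le\rho^2+2\beta\mu V^\circ$, $2\tau c\ge\beta^2/(4\kappa)$ and $w_0=0$. Division by $\mu$ completes the proof. ∎

**Theorem 3.4 (Convergence to the optimal neighbourhood of $\hat x$).** *Let Assumptions 2.1 and 2.3 hold, with $\hat x\in\mathcal D$ and $\hat p\in\mathcal E$. Put*

$$
\varrho^2=\frac{r(\varepsilon+\|A\|\zeta,\ \eta+\|A\|\zeta)^2}{(1-2\beta)^2}+2\beta\Big(1+\frac1\mu\Big)\zeta,
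\qquad
\Delta_0^2=\|x_0-\hat x\|^2+\frac\beta\mu\|p_0-\hat p\|^2,
$$

*so that $\varrho\to r(\varepsilon,\eta)/(1-2\beta)$ as $\zeta\to0$. Then Algorithm 1 satisfies*

$$
\mathbb E\|x_N-\hat x\|^2\le\varrho^2+\Big(1+\frac{\beta^2}{4\kappa}\Big)^{-N}\Delta_0^2\qquad(N\ge0), \tag{3.8}
$$

*and $\liminf_{k}\|x_k-\hat x\|\le\varrho$ almost surely.*

*In particular, let $r=r(\varepsilon,\eta)>0$ and $0<\alpha\le1$. With $\beta=\alpha/8$ and $\zeta$ small enough, the root mean square error is at most $(1+\alpha)r$ after*

$$
O\Big(\frac\kappa{\alpha^2}\log\Big(2+\frac{\Delta_0}{\alpha r}\Big)\Big)
$$

*network evaluations. The implied constant is absolute.*

*Proof.* Apply Proposition 3.3 with $x^\circ=\hat x$, $p^\circ=\hat p$ and $s^\circ=-A^*\hat p$, which is allowed by (2.1). Since $V_{\mathcal D}(\hat x)=V_{\mathcal E}(\hat p)=0$, this gives (3.8).

Let $Z=\liminf_k\|x_k-\hat x\|^2$, and let $\mathcal F_n$ be generated by the draws of the first $n$ iterations. For $k\ge n$, the derivation of (3.7) is also valid conditionally on $\mathcal F_n$. Fatou's lemma then gives $\mathbb E[Z\mid\mathcal F_n]\le\varrho^2$ for every $n$. By martingale convergence, $Z\le\varrho^2$ almost surely.

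Finally, $(1-\alpha/4)^{-1}\le1+\alpha/3$, so $\varrho\le(1+\alpha/2)r$ for small $\zeta$. It then suffices to make the last term of (3.8) at most $\alpha r^2$. ∎

## 4. Limits of any reconstruction method

We now consider arbitrary methods. A method is given $X,Y,J,y,\mathcal D,\mathcal E$ and the constants $\mu,\kappa,\varepsilon,\eta$. It may evaluate the two networks at any adaptively chosen points, use randomness, and perform unlimited measurable computations. We call an instance *admissible* if it satisfies the hypotheses of Theorem 3.4.

### 4.1. The radius

**Proposition 4.1 (Optimality of the radius).** *Let $\mu,\varepsilon,\eta>0$, $\kappa\ge2$ and $0<t<1$. There are two admissible instances in dimension two that differ only in $A$, and whose minimisers are at distance $2t\,r(\varepsilon,\eta)$. On one of them, any given method has expected error at least $t\,r(\varepsilon,\eta)$, however many evaluations it makes.*

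*Proof.* Multiplying the inner product of $X$ by $\mu$ replaces $(\mu,\eta,r)$ by $(1,\eta/\sqrt\mu,\sqrt\mu\,r)$. We may therefore assume $\mu=1$.

Put $\varepsilon_1=t\varepsilon$, $\eta_1=t\eta$, $r_1=t\,r(\varepsilon,\eta)$ and $\gamma=\varepsilon_1/(2r_1)\le1$. The equation defining $r$ gives $r_1=\eta_1+\gamma\varepsilon_1/2$. For large $T$, let

$$
A_\pm=\begin{pmatrix}0&\mp\eta_1/T\\ \mp\varepsilon_1/T&\gamma\end{pmatrix},\qquad
x_\pm=(T,\pm r_1),\qquad p_\pm=(T,\mp\varepsilon_1/2).
$$

Take $y=(-T-\eta_1r_1/T,\,0)$ and $J(x)=\frac12\|x-c\|^2$ with $c=(T+\varepsilon_1^2/(2T),\,0)$. Direct multiplication gives

$$
A_\pm x_\pm-y=p_\pm,\qquad A_\pm^*p_\pm+x_\pm-c=0.
$$

So $x_\pm$ is the minimiser for $A_\pm$, with residual $p_\pm$.

Let $\mathcal D=\{x_+,x_-\}$ and $\mathcal E=\{p_+,p_-\}$, and let both networks be the matrix $\operatorname{diag}(0,\gamma)$. For either operator, the squared errors on $\mathcal D$ and $\mathcal E$ are

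$$
\varepsilon_1^2+\frac{\eta_1^2r_1^2}{T^2}\qquad\text{and}\qquad\eta_1^2+\frac{\varepsilon_1^4}{4T^2}.
$$

For large $T$ these are below $\varepsilon^2$ and $\eta^2$, and $\|A_\pm\|^2\le2$. Both instances are then admissible. The output of a method has the same law on both, so the triangle inequality gives the claim. ∎

### 4.2. The number of evaluations

We hide the solution at a leaf of a tree, in such a way that a forward evaluation reveals only how far a guessed path agrees with the correct one. The resulting guessing game is a version of the LeadingOnes problem [6]. A random isometry, a standard device in lower bounds [21], makes the adjoint evaluations uninformative.

**Theorem 4.2 (Optimality of the rate).** *Let $\kappa\ge1280$ and $\eta>0$, and let $n\ge1$ be an integer. For every method that makes at most $n\kappa/700$ network evaluations, there is a finite-dimensional admissible instance on which its output satisfies*

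$$
\mathbb P\big(\|x_{\rm out}-\hat x\|\ge2^{-n-1}\big)\ge\tfrac12.
$$

*In this instance $\mu=1$, $\varepsilon=0$ and $J$ is quadratic. The set $\mathcal D$ is a finite subset of the unit ball, and $\mathcal E$ is the ball of radius $2$ about the origin.*

*Proof.* Put $M=\lfloor\kappa/40\rfloor\ge32$ and $N=\lfloor n\kappa/700\rfloor$. Then $N\le nM/16$.

*Step 1: the tree.* Let $X$ have an orthonormal basis $(e_w)$ indexed by the words of length $1,\dots,n$ over $\{1,\dots,M\}$. For a word $t$ of length $n$, write $t|k$ for its prefix of length $k$, and set

$$
d_t=\sum_{k=1}^n2^{-k}e_{t|k},\qquad\mathcal D=\{d_t:t\in\{1,\dots,M\}^n\}.
$$

Distinct points of $\mathcal D$ are more than $2^{-n}$ apart. For words $w$ of length $0,\dots,n-1$, define

$$
(Bx)_w=\sum_{i=1}^Mx_{wi}-\tfrac12x_w,\qquad\text{with }x_\emptyset:=0.
$$

Then $\|B\|\le\sqrt M+\frac12$. For every $t$ we have $Bd_t=b$, where $b$ equals $\frac12$ at the empty word and zero elsewhere.

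For a word $s$ of length $n$, let $P_s$ be the projection onto the coordinates that are not prefixes of $s$. Put

$$
H_s=16B^*B+18MP_s.
$$

Since $M\ge32$, we have $H_s\le40M\,I$. For a lower bound, let $x\in X$ and $z_k=x_{s|k}$, with $z_0=0$. Then

$$
z_k-\tfrac12z_{k-1}=(Bx)_{s|(k-1)}-\sum_{i\ne s_k}x_{(s|(k-1))i}\qquad(1\le k\le n).
$$

The sums on the right involve disjoint sets of coordinates in the range of $P_s$. Hence $\frac12\|z\|\le\|Bx\|+\sqrt M\|P_sx\|$, and

$$
\|x\|^2=\|z\|^2+\|P_sx\|^2\le8\|Bx\|^2+9M\|P_sx\|^2=\tfrac12\langle H_sx,x\rangle.
$$

Thus $T_s=(H_s-I)^{1/2}$ is well defined, and $I\le T_s^2\le\kappa I$.

Put $c=16B^*b$, and let $\ell(s,t)$ be the length of the longest common prefix of $s$ and $t$. Then

$$
T_s^2d_t=c-d_t+18M\sum_{k>\ell(s,t)}2^{-k}e_{t|k}. \tag{4.1}
$$

This vector depends on $s$ only through $\ell(s,t)$.

*Step 2: the random instance.* Let $n_X=\dim X$, and let $Y=\mathbb R^{n_Y}$ with $n_Y>n_X$ to be chosen. Draw $s$ uniformly, and independently draw a uniformly distributed isometry $U:X\to Y$. Set

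$$
A=UT_s,\qquad y=0,\qquad J(x)=\tfrac12\|x-c\|^2.
$$

Since $A^*A+I=H_s$ and $H_sd_s=c$, the minimiser is $\hat x=d_s$. Moreover, $\|\hat p\|^2\le\langle H_sd_s,d_s\rangle=16\|b\|^2=4$, so $\hat p\in\mathcal E$.

Let $A_\Theta=A$ on $\mathcal D$. Fix a Borel map $p\mapsto p'$ from $\mathcal E$ into a finite net $\mathcal N\subset\mathcal E$, such that $\|p-p'\|\le\eta/(2\sqrt\kappa)$ and the points of $\mathcal N$ are fixed. Independently of $(s,U)$, draw independent vectors $(\omega_q)_{q\in\mathcal N}$, uniform in the ball of radius $\eta/2$ in $X$. Set

$$
A_\Phi^*(p)=A^*p'+\omega_{p'}\qquad(p\in\mathcal E).
$$

Let both networks vanish outside their sets. Every realisation is an admissible instance, and the data given to the method do not depend on the realisation. We may assume that the method queries only points of $\mathcal D$ and $\mathcal N$, and never repeats a query. We fix its random seed. All bounds below are uniform in the seed.

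*Step 3: a modified experiment.* At any stage, let $W\subset Y$ be the span of the forward answers received so far, and let $\Pi$ be the orthogonal projection onto $W$. In the modified experiment, an adjoint query $q\in\mathcal N$ receives the answer $A^*\Pi q+\omega_q$.

In this experiment, conditionally on $s$ and the transcript, $U$ is uniform among the isometries that agree with the forward answers. This follows by induction. A forward answer reveals $U$ on one more vector, which is determined by $s$ and the past. An adjoint answer is a function of $s$, the past and an independent vector, because $U^*$ is already determined on $W$.

Consequently, the difference $h=A^*(I-\Pi)q$ between the true and modified answers satisfies

$$
\mathbb E\|h\|^2\le\frac{4\kappa\,n_X}{n_Y-n_X}
$$

in the modified experiment. The total variation distance between the laws of $\omega_q$ and $\omega_q+h$ is at most $C\|h\|$, where $C$ depends only on $\eta$ and $n_X$.

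Given $(s,U)$, couple the two experiments one answer at a time. Their transcripts differ with probability at most

$$
NC\Big(\frac{4\kappa\,n_X}{n_Y-n_X}\Big)^{1/2}.
$$

Choose $n_Y$ so that this is less than $1/10$.

*Step 4: reduction to prefix queries.* The modified experiment can be simulated by asking only for $\ell(s,t)$ at each forward query $d_t$.

Indeed, let $d_{t_i}$ be the earlier forward queries. By (4.1) the simulator knows the vectors $A^*(Ad_{t_i})=T_s^2d_{t_i}$. It therefore knows $A^*$ on $W$ and can answer adjoint queries.

For a new forward query $d_t$, formula (4.1) gives $\|Ad_t\|^2$ and all the products $\langle Ad_t,Ad_{t_i}\rangle$. These determine $\Pi Ad_t$ and the length of $(I-\Pi)Ad_t$. By Step 3, the direction of the latter vector, when it is nonzero, is uniform in $W^\perp$ conditionally on $s$ and the past. The simulator can draw this direction itself.

*Step 5: counting.* Fix the randomness of the simulator, which is independent of $s$. Pad its prefix queries to exactly $N$, and append a word $t$ for which $d_t$ is nearest to the output. If the error is less than $2^{-n-1}$, this last word is $s$.

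The running maxima of the $N+1$ answers determine all the queries and answers. To see this, suppose the current maximum is $j$, so that $s|j$ is known. If the next query does not begin with $s|j$, its answer is already determined. If it does, its answer is the new running maximum.

There are $\binom{N+1+n}{n}$ nondecreasing sequences of length $N+1$ in $\{0,\dots,n\}$. Each corresponds to at most one word $s$ on which the method succeeds. The success probability in the modified experiment is therefore at most

$$
M^{-n}\binom{N+1+n}{n}\le\Big(\frac{e(N+1+n)}{nM}\Big)^n\le\Big(\frac e8\Big)^n<0.35.
$$

By Step 3, it is below $0.45$ in the true experiment. This bound survives averaging over the seed. Hence some fixed realisation of $(s,U,\omega)$ has success probability below $\frac12$. ∎

**Remark 4.3.** Take $\eta\le2^{-n-4}$ in Theorem 4.2, and run Algorithm 1 with $\beta=\frac14$, $\zeta=0$ and $p_0=0$. Then $\varrho=2\eta$ and $\Delta_0^2\le5$. By (3.8) and Markov's inequality, $O(n\kappa)$ evaluations give an error below $2^{-n-1}$ with probability at least $7/8$. The complexity of this class of instances is therefore $\Theta(n\kappa)$.

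## 5. Training and computational considerations

### 5.1. Training on ground truth images

The set $\mathcal D$ need not consist of variational reconstructions. Under the usual source condition, ground truth images suffice.

**Corollary 5.1 (Distance to the ground truth).** *Let $R$ be proper, lower semicontinuous and $m$-strongly convex. Suppose that $A_\Theta$ has error at most $\varepsilon$ on $\mathcal D$, and that $A_\Phi^*$ has error at most $\eta$ on a set $\mathcal W\subset Y$. Suppose also that*

$$
x^\dagger\in\mathcal D,\qquad\|Ax^\dagger-y\|\le\delta,\qquad A^*w\in\partial R(x^\dagger)
$$

*for some $w\in\mathcal W$ with $\|w\|\le\Lambda$, where $\Lambda>0$ and $\varepsilon+\delta>0$. Run Algorithm 1 with $\lambda=(\varepsilon+\delta)/\Lambda$, the set $\mathcal E=-\lambda\mathcal W$ and the adjoint map $p\mapsto-\lambda A_\Phi^*(-p/\lambda)$. Then*

$$
\limsup_{\zeta\to0}\ \limsup_{N\to\infty}\ \big(\mathbb E\|x_N-x^\dagger\|^2\big)^{1/2}
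\le\frac1{1-2\beta}\Big(\sqrt{\frac{\Lambda(\varepsilon+\delta)}m}+\frac\eta m\Big).
$$

*Proof.* The rescaled adjoint has error at most $\lambda\eta$ on $\mathcal E$. Apply Proposition 3.3 with $\mu=\lambda m$, $x^\circ=x^\dagger$, $p^\circ=-\lambda w$ and $s^\circ=\lambda A^*w$. Up to terms that vanish with $\zeta$, we have $\varepsilon'\le2(\varepsilon+\delta)$, $\eta'=\lambda\eta$ and $V^\circ=0$. Now use (1.3). ∎

### 5.2. Mean square training losses

Training controls an average error rather than a supremum. Since Theorem 3.4 holds for arbitrary sets in arbitrary Hilbert spaces, it also covers this situation, if one reconstructs a whole distribution of measurements at once.

Let $X$ and $Y$ be separable, let the networks be Borel maps, and let $y$ have a law $\nu$ with finite second moment. Suppose that, for fixed training distributions $\nu_X$ and $\nu_Y$,

$$
\int\|A_\Theta(x)-Ax\|^2\,d\nu_X\le\varepsilon^2,\qquad
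\int\|A_\Phi^*(p)-A^*p\|^2\,d\nu_Y\le\eta^2. \tag{5.1}
$$

For $C\ge1$, define the sets of maps

$$
\mathbf D=\{\xi\in L^2(\nu;X):\xi_\#\nu\le C\nu_X\},\qquad
\mathbf E=\{\pi\in L^2(\nu;Y):\pi_\#\nu\le C\nu_Y\},
$$

where $\xi_\#\nu$ is the law of $\xi(y)$. These sets depend only on $C$ and the three distributions.

**Corollary 5.2 (Mean square accuracy suffices).** *Assume (5.1), and suppose that the laws of $\hat x(y)$ and $\hat p(y)$ are at most $C\nu_X$ and $C\nu_Y$. Run Algorithm 1 in $L^2(\nu;X)$ and $L^2(\nu;Y)$ with the sets $\mathbf D$ and $\mathbf E$, the functional $\int J(x(y))\,d\nu$, the identity map as data, and both networks applied pointwise. Then (3.8) holds for*

$$
\mathbb E\int\|x_N(y)-\hat x(y)\|^2\,d\nu(y),
$$

*with $(\varepsilon,\eta)$ replaced by $(\sqrt C\varepsilon,\sqrt C\eta)$ and with $\Delta_0$ measured in the $L^2$ norms.*

*Proof.* The integral functional is proper and $\mu$-strongly convex. It is lower semicontinuous by Fatou's lemma, since $J$ is bounded below. The pointwise action of $A$ has norm $\|A\|$, and its adjoint is the pointwise action of $A^*$.

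By (2.1) and strong monotonicity, $\mu\|\hat x(y)-\hat x(y')\|^2\le\frac14\|y-y'\|^2$. Hence $\hat x(\cdot)$ and $\hat p(\cdot)$ are square integrable. They are the minimiser and residual of the integrated problem, and they belong to $\mathbf D$ and $\mathbf E$ by hypothesis.

Finally, (5.1) gives Assumption 2.3 on these sets, with errors $\sqrt C\varepsilon$ and $\sqrt C\eta$. Theorem 3.4 applies. ∎

Each iteration evaluates each network once per measurement. The proximal steps couple the measurements through their distribution, so this is a population statement. We do not claim a finite-sample version.

### 5.3. Finite point clouds

For $\mathcal D=\{d_1,\dots,d_l\}$, the step in $X$ can be carried out over weights $\alpha$ in the simplex. One substitutes $x=\sum_i\alpha_id_i$ and replaces $V_{\mathcal D}(x)$ by

$$
\sum_i\alpha_i\|d_i\|^2-\|x\|^2.
$$

The result is a convex programme that involves no operator evaluations, and its optimal weights give the next rounding law. Geometrically, one samples the vertices of a Delaunay cell containing the iterate [17]. The step in $Y$ is a quadratic programme of the same kind.

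A finite cloud will rarely contain the solution exactly. Suppose that $\nabla J$ is $L_J$-Lipschitz, and that $x^\circ$ and $p^\circ$ lie in the convex hulls of the two clouds, within distance $h$ of $\hat x$ and $\hat p$. Then Proposition 3.3 applies with $\zeta=0$ and

$$
\varepsilon'\le\varepsilon+(\|A\|+1)h,\qquad\eta'\le\eta+(\|A\|+L_J)h.
$$

## 6. Conclusion

A learned forward-adjoint correction need not be accurate along its own trajectory. Accuracy on arbitrary fixed sets containing the reconstruction and its residual gives global linear convergence, to a radius arbitrarily close to the optimal value (1.3). The price of restricting evaluations to such sets is that order $\kappa$ evaluations per halving of the error are necessary and sufficient, in place of order $\sqrt\kappa$.

Our bounds count network evaluations and assume that the sets are known. For complicated sets the proximal steps may be expensive, and we have not tested the scheme numerically. We also do not know whether the factor $\alpha^{-2}$ in Theorem 3.4 is optimal. The rounding argument uses the linearity of $A$, so nonlinear forward operators will require a further idea.

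## Appendix A. A correction of the normal operator

In [12], a single map $K_\Theta\approx A^*A$ is learned and $A^*y$ is computed exactly. For smooth $J$, global convergence from accuracy on $\mathcal D$ is then simpler to obtain, and needs only nearest-point projections. The iteration below is a constant-step version of the method of [9], similar in form to the relaxed projected gradient method of [11]. We average the network outputs along with the iterates.

**Proposition A.1 (Global convergence with a learned normal operator).** *Let Assumption 2.1 hold, and let $\mathcal L$ be differentiable with $L$-Lipschitz gradient. Let $\mathcal D\ni\hat x$ be compact, with $\|K_\Theta(\xi)-A^*A\xi\|\le\eta$ for $\xi\in\mathcal D$. Take $\gamma=\mu/(2L)$, $x_0\in\mathcal D$ and $z_0=K_\Theta(x_0)$. At step $k$, put $g_k=z_k-A^*y+\nabla J(x_k)$, let $\xi_k\in\mathcal D$ be nearest to $x_k-g_k/\mu$, and set*

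$$
(x_{k+1},z_{k+1})=(1-\gamma)(x_k,z_k)+\gamma\big(\xi_k,K_\Theta(\xi_k)\big).
$$

*Then*

$$
\|x_N-\hat x\|^2\le\frac{8\eta^2}{\mu^2}+\frac2\mu\Big(1-\frac\mu{4L}\Big)^N\big(\mathcal L(x_0)-\mathcal L(\hat x)\big).
$$

*Proof.* By induction $\|z_k-A^*Ax_k\|\le\eta$, so $\|g_k-\nabla\mathcal L(x_k)\|\le\eta$. Put $h_k=\mathcal L(x_k)-\mathcal L(\hat x)$, $d=\xi_k-x_k$ and $e=\hat x-x_k$. Using smoothness, Young's inequality, the choice of $\xi_k$ and strong convexity, in this order,

$$
\begin{aligned}
\frac{h_{k+1}-h_k}\gamma
&\le\langle\nabla\mathcal L(x_k),d\rangle+\frac\mu4\|d\|^2
\le\langle g_k,d\rangle+\frac\mu2\|d\|^2+\frac{\eta^2}\mu\\
&\le\langle g_k,e\rangle+\frac\mu2\|e\|^2+\frac{\eta^2}\mu
\le-h_k+\eta\|e\|+\frac{\eta^2}\mu.
\end{aligned}
$$

Since $\frac\mu2\|e\|^2\le h_k$, we have $\eta\|e\|\le h_k/2+\eta^2/\mu$. Thus $h_{k+1}\le(1-\gamma/2)h_k+2\gamma\eta^2/\mu$, and so $h_N\le4\eta^2/\mu+(1-\gamma/2)^Nh_0$. The claim follows from $\frac\mu2\|x_N-\hat x\|^2\le h_N$. ∎
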